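# The Hidden Variables of Dynamic Alignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Watkins showed that certain pair hidden Markov models are kernels by finding a discrete hidden variable, given which the two sequences are independent and identically distributed. He called such models conditionally symmetrically independent (CSI). This paper asks the converse question: if a finite-state model has such a common cause, how simple can the cause be made?

The answer depends on the gaps. Without gaps, the cause can be taken to be discrete and computable. With gaps that cannot be extended it can be taken to be discrete, but there may be no computable choice. With gap extension, a three-state model may already need a continuous cause.

The main result is that recognising CSI pair HMMs is $\Sigma^1_1$-complete, and so lies outside the arithmetical hierarchy. This holds even for binary models whose finite Gram matrices are all nonsingular, entrywise positive and CSI. It follows that there is a CSI pair HMM for which every common cause has infinite entropy.

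## 1 Introduction: Kernels with a Common Cause

A joint probability $p(a,b)$ is a convenient score for the relatedness of two sequences. To use it in a kernel method one must know that it is a dot-product. This is so if there is a variable $C$, such as a common ancestor, with

$$p(a,b)=\sum_c w_c\,p(a\mid c)\,p(b\mid c),\qquad w_c=\Pr(C=c).\tag{1}$$

Each value of $C$ then supplies one non-negative feature, $\sqrt{w_c}\,p(a\mid c)$.

In [Wat99], a distribution of the form (1), with finitely or countably many terms, is called CSI. That paper gives sufficient conditions for a pair hidden Markov model (PHMM) to be CSI, the main one being independence of the insertions in the two sequences. The variable $C$ is then a finite path of a Markov chain. The transducer construction of [CHM04] has a similar form. Uncountable mixtures are mentioned in [Wat99] only as a possible extension to densities.

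For a distribution on a finite set, (1) says that the matrix $p$ is *completely positive* [BO19, Mai20]. From order five onwards this is stronger than being non-negative and positive semidefinite [BS03]. We set that finite obstruction aside, and suppose that every finite Gram matrix of a PHMM is completely positive. Since the model has finitely many states and emits finite sequences, one might expect a hidden variable much like that of [Wat99]. What happens is as follows.

| Gaps in the model | Can $C$ be discrete? | Can $C$ be computable? |
|---|---|---|
| None | Always | Always |
| No gap extension | Always | Not always |
| Unrestricted | Not always, and deciding this is $\Sigma^1_1$-complete | Not always |

The closest earlier results that we know concern quantum states. In [HSW05], separable states are constructed that are not countable mixtures of product states. Positivity of a matrix product operator at all lengths is undecidable [KGE14, DCC+16], and [DCC+16] deduces that a positive one need not have a finite-state purification. In that problem a negative instance is exposed by some finite block, and the representations excluded are the finite-state ones. Here no finite block reveals anything, and all computable representations are excluded.

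## 2 Countable and Continuous Mixtures

Let $\mathcal A$ be a countable set. For functions $f,g$ on $\mathcal A$, write $(f\otimes g)(a,b)=f(a)g(b)$. Square brackets around a statement denote its indicator.

**Definition 1** *A function $k:\mathcal A\times\mathcal A\to[0,\infty)$ is* CSI *if $k=\sum_c f_c\otimes f_c$ for finitely or countably many functions $f_c\ge0$. It is* completely positive (CP) *if its restriction to every finite subset of $\mathcal A$ is CSI.*

For a probability distribution this agrees with (1), with $w_c=(\sum_a f_c(a))^2$. Both properties are unchanged when $k$ is multiplied by $g\otimes g$ with $g>0$. On a set of $n$ points the CP matrices form a closed convex cone, and $n(n+1)/2$ terms suffice [BS03].

This section collects three tools, all based on standard arguments.

### 2.1 General Mixtures

**Lemma 1** *A joint distribution $p$ is CP if and only if $p=\int f\otimes f\,d\nu(f)$ for a probability measure $\nu$ on the distributions $f$ over $\mathcal A$.*

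**Proof** Such an integral is CP because the finite cones are closed. Conversely, restrict $p$ to finite sets increasing to $\mathcal A$, and renormalise. This gives mixing measures on the compact set $\{f\in[0,1]^{\mathcal A}:\sum_a f(a)\le1\}$. Any weak limit point $\nu$ satisfies $p=\int f\otimes f\,d\nu$. Summing gives $\int(\sum_a f(a))^2d\nu=1$, so almost every $f$ is a distribution. ∎

Thus CP means that a common cause exists, and CSI means that a discrete one exists.

### 2.2 Diagonal Dominance

The next lemma is a weighted form of the construction in [Kay87] and [Wat99, §2.3].

**Lemma 2** *Let $d_i>0$ and $\sum_i d_i\le1$. If $B$ is symmetric, $B_{ii}=1/d_i$, and $0\le B_{ij}\le1$ for $i\ne j$, then $B$ is CSI.*

**Proof** For each pair $\{i,j\}$ take the function equal to $\sqrt{B_{ij}d_j/d_i}$ at $i$, to $\sqrt{B_{ij}d_i/d_j}$ at $j$, and to zero elsewhere. These give the correct off-diagonal entries. They contribute $\sum_{j\ne i}B_{ij}d_j/d_i\le1/d_i$ to the $i$th diagonal entry, and one-point functions supply the remainder. ∎

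### 2.3 Noisy Copies

Zeros and linear dependences can be removed by replicating each point.

**Lemma 3** *Let $k$ be CP on a set $\mathcal X$, and let $\pi:\{0,1\}^*\to\mathcal X$ take every value infinitely often. Then*

$$k'(a,b)=k(\pi a,\pi b)+[a=b]+2^{-|a|-|b|}$$

*is CP and everywhere positive, and its Gram matrices on distinct sequences are nonsingular. It is CSI if and only if $k$ is.*

**Proof** Everything is immediate except the last "only if". Suppose $k'(a,b)=\phi(a)\cdot\phi(b)$ with non-negative vectors $\phi(a)\in\ell^2$. Enumerate $\pi^{-1}(x)$, and let $\psi_n(x)$ and $\eta_n(x)$ be the averages of $\phi(a)$ and $2^{-|a|}$ over its first $n$ members. Then $\eta_n(x)\to0$, and

$$\psi_m(x)\cdot\psi_n(z)=k(x,z)+\frac{[x=z]}{\max(m,n)}+\eta_m(x)\eta_n(z).$$

Taking $z=x$ shows that $\psi_n(x)$ is a Cauchy sequence. The limits are non-negative vectors with dot-products $k(x,z)$. ∎

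## 3 Pair Hidden Markov Models

A PHMM is a finite Markov chain that runs from START to END. Each state emits a random pair of symbols, one for each sequence, or a symbol for one sequence only, or nothing. States of the second kind are *gap states*. We assume that END is reached with probability one, and discard unreachable states. Whenever algorithms are discussed, the parameters are rational.

Our models are most easily described by automata. To read $a$ and $b$ *in lockstep*, pad the shorter with blanks at the end, and read the resulting pairs of symbols $\sigma_1,\dots,\sigma_n$.

**Definition 2** *A* lockstep function *has the form $k(a,b)=u^TM_{\sigma_1}\cdots M_{\sigma_n}v$, where the vectors $u,v$ and the square matrices $M_\sigma$ are non-negative and rational.*

Direct sums and Kronecker products show that these functions are closed under addition and pointwise multiplication. They include $\lambda^{|a|}$ and $\lambda^{|b|}$ for rational $\lambda>0$. They also include the indicator of any relation recognised by a finite automaton reading in lockstep.

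**Lemma 4** *From a non-zero lockstep function $k$ one can compute rationals $\lambda,Z>0$ and a PHMM with distribution*

$$p(a,b)=Z^{-1}\lambda^{|a|+|b|}k(a,b).\tag{2}$$

*Each realisation has at most one gap, which comes at the end.*

**Proof** This is the usual normalisation of a weighted automaton. First multiply by an automaton that gives weight zero to incorrectly padded inputs. Multiply each $M_\sigma$ by $\lambda$ for each non-blank symbol in $\sigma$, with $\lambda$ so small that $M=\sum_\sigma M_\sigma$ now has row sums below 1. Put $z=(I-M)^{-1}v$ and $Z=u^Tz$, and discard the indices with $z_s=0$.

Start at $s$ with probability $u_sz_s/Z$. From $s$, stop with probability $v_s/z_s$, or emit $\sigma$ and move to $t$ with probability $M_\sigma(s,t)z_t/z_s$. These sum to 1 because $z=v+Mz$. The factors $z$ telescope along a path, which gives (2). Using the pairs $(\sigma,t)$ as states attaches the emissions to states. ∎

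## 4 PHMMs that Need a Continuous Cause

### 4.1 Two Reads of Random Length

Let $m$ be a CSI distribution on pairs of symbols, with marginal $q$, and let $0<\theta<1$. Take a match state AB emitting from $m$, and gap states A and B emitting from $q$.

◇ From START or AB, move to AB, A, B or END with probabilities $\theta^2$, $\theta(1-\theta)$, $\theta(1-\theta)$ and $(1-\theta)^2$.

◇ From A or B, stay with probability $\theta$, and otherwise move to END.

This model is symmetric and has CSI emissions. Of the conditions in [Wat99], it lacks only independent insertions.

**Proposition 1** *If $m\ne q\otimes q$, this PHMM is CP but not CSI.*

**Proof** Let $\Pi$ be the law of two infinite sequences whose pairs of symbols are drawn independently from $m$. The model cuts these sequences at independent geometric lengths, so

$$p(a,b)=(1-\theta)^2\theta^{|a|+|b|}\,\Pi(\langle a\rangle\times\langle b\rangle),$$

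where $\langle a\rangle$ is the set of infinite continuations of $a$. Given the hidden variables of $m$ at all positions, the two reads are independent and identically distributed. Hence $p$ is CP.

Suppose that $\Pi(\langle a\rangle\times\langle b\rangle)=\sum_cf_c(a)f_c(b)$ with $f_c\ge0$. Additivity of $\Pi$ gives

$$\sum_c\Big(f_c(a)-\sum_xf_c(ax)\Big)^2=0,$$

where $x$ ranges over symbols. Therefore $f_c(a)=\nu_c(\langle a\rangle)$ for a finite measure $\nu_c$, and $\Pi=\sum_c\nu_c\times\nu_c$.

The marginal of $\Pi$ is $\Lambda=\sum_c\|\nu_c\|\nu_c$. Each $\nu_c$ is thus absolutely continuous with respect to $\Lambda$, and so $\Pi$ is absolutely continuous with respect to $\Lambda\times\Lambda$. But the limiting frequencies of symbol pairs are almost surely $m$ under $\Pi$, and $q\otimes q$ under $\Lambda\times\Lambda$. This is a contradiction. ∎

### 4.2 Two Probes at Random Positions

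The failure can survive large changes in the scores. Suppose that each of two observers reports one position of a random binary sequence, in unary, together with the bit found there. For bits $x,z$ put

$$k(\#^ix,\#^jz)=\begin{cases}1/4&i\ne j,\\ [x=z]/2&i=j,\end{cases}$$

and let $k$ vanish elsewhere. This is a CP lockstep function, so Lemma 4 gives a CP PHMM with distribution $p$.

**Proposition 2** *There is no CSI function $p'$ and constant $L$ with $p/L\le p'\le Lp$.*

**Proof** After rescaling, $p'$ would give bounded non-negative vectors $u_i,v_i\in\ell^2$, the features of $\#^i0$ and $\#^i1$. They would satisfy $u_i\cdot v_i=0$, and $u_i\cdot v_j\ge1/(4L)$ for $i\ne j$.

Pass to a subsequence along which $u_i\to u$ and $v_i\to v$ weakly. Letting first $j$ and then $i$ tend to infinity gives $u\cdot v\ge1/(4L)$. But $u_i$ and $v_i$ have disjoint supports and converge in each coordinate, so $u\cdot v=0$. ∎

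The same double limit will be used in section 7.

## 5 PHMMs without Gap Extension

A PHMM has *gap extension* if some cycle in its state diagram emits symbols for one sequence and none for the other.

**Proposition 3** *A CP PHMM without gap extension is CSI. If it has no gap states, a representation (1) can be computed.*

**Proof** Without gap extension, each $a$ has only finitely many $b$ with $p(a,b)>0$. In Lemma 1, almost every $f$ satisfies $f(a)f(b)=0$ whenever $p(a,b)=0$, and therefore has finite support. Split the integral according to this support. There are countably many parts, and each is a finite CP matrix. Hence $p$ is CSI.

With no gap states, $p$ is a direct sum of finite rational CP matrices, one for each length. Each can be factorised, with real algebraic entries, by the decision procedure for the real numbers [Tar51]. ∎

The second conclusion fails as soon as a gap of length one is allowed, even if continuous causes are admitted.

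**Definition 3** *An* extension *of $p$ is an infinite exchangeable family of random sequences $X_1,X_2,\dots$ such that $(X_1,X_2)$ has distribution $p$. It is* computable *if an algorithm approximates $\Pr(X_1=a_1,\dots,X_n=a_n)$ to any requested accuracy, given $a_1,\dots,a_n$.*

By de Finetti's theorem, extensions correspond to the measures $\nu$ of Lemma 1. Suppose that two copies of one program, each with private random bits and both with a shared stream of random bits, halt almost surely and generate $p$. Running more copies then gives a computable extension.

**Proposition 4** *There is a CSI PHMM, whose two sequences differ in length by at most one, that has no computable extension.*

**Proof** We build a kernel on a graph of computations, factorise it, and then show that any factorisation predicts the outcomes of the computations.

*The kernel.* Take one-tape Turing machines $T_0,T_1$, with disjoint state sets, whose halting sets are disjoint and cannot be separated by a decidable set. Write their configurations on the first track of a two-track word. A *step* appends a blank cell, performs one instruction, and records that instruction on the second track of the new cell. As in [Ben73], the record makes the step injective.

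Let $b_s(e)$ be the initial configuration of $T_s$ on the unary input $e$, written as a word of length $e+1$ with empty second track. It has no predecessor. Add a *root* $o_e=\#^e$, with edges to $b_0(e)$ and $b_1(e)$, and regard each step as an edge. The edges are recognisable in lockstep. Each component of the graph is a directed path, or two directed paths leaving a root. At most one of the two paths from a root is finite.

For an edge $a\to b$ put $k(a,b)=k(b,a)=4^{|a|}$. Put $k(o_e,o_e)=\frac54\,4^e$. For every other word $a$, let $k(a,a)$ be the sum of the values on the edges at $a$. All remaining entries are zero. This is a lockstep function, and we let $p$ be given by (2).

*The factorisation.* To each edge $a\to b$ assign a function supported on $\{a,b\}$. Its values are $2^{|a|}(\frac12,2)$ if the edge is on an infinite path from a root, and $2^{|a|}(1,1)$ otherwise. These terms reproduce $k$ except at the diagonal entries of the roots. There they contribute at most $(1+\frac14)4^e$, and one-point terms supply the remainder. So $p$ is CSI.

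*The prediction.* Take any extension, draw $f$ from its mixing measure, and put $F_a=\sqrt Z\lambda^{-|a|}f(a)$. Then $\mathbb E F_aF_b=k(a,b)$. For an edge $a\to b$ define

$$t(a,b)=4^{-|a|}\,\mathbb E\big(F_a^2\,[F_b>0]\big),\qquad h(a,b)=4^{-|a|}\,\mathbb E\big(F_b^2\,[F_a>0]\big).$$

The Cauchy–Schwarz inequality gives $t(a,b)h(a,b)\ge1$. If the path ends at $b$, then $h(a,b)\le1$. If it continues to $b'$, then $F_aF_{b'}=0$ almost surely, so $h(a,b)+4t(b,b')\le5$. By backward induction, $h\le1$ and $t\ge1$ on every edge of a finite path.

Fix $e$, and write $t_s,h_s$ for the values on the edge $o_e\to b_s(e)$. Put

$$R=2^{-e}F_{o_e},\qquad S_s=2^{-e}F_{b_s(e)},\qquad J_s=\mathbb E\min(R,S_s)^2.$$

Since $S_0S_1=0$ almost surely, $t_0+t_1\le\frac54$. Suppose that $T_s$ halts on $e$. Then $J_{1-s}\le t_{1-s}\le\frac14$. Also

$$\mathbb E\big((R-S_s)^2\,[RS_s>0]\big)=t_s+h_s-2\le\tfrac14.$$

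The identity $RS_s=\min(R,S_s)^2+\min(R,S_s)|R-S_s|$ and Cauchy–Schwarz give $1\le J_s+\frac12\sqrt{J_s}$, so $J_s>\frac12$. Thus $J_0>\frac12$ if $T_0$ halts on $e$, and $J_0\le\frac14$ if $T_1$ does.

If the extension were computable, $J_0$ would be computable from $e$. This is an elementary case of the computable de Finetti theorem [FR12]. Indeed, $J_0$ is the mean of a function of $f(o_e)$ and $f(b_0(e))$ with a known Lipschitz constant. Replace these two arguments by their empirical frequencies in $X_1,\dots,X_n$. Each has mean absolute error at most $1/(2\sqrt n)$, and the resulting mean is computable.

Comparing $\frac38$ with a rational approximation to $J_0$, accurate to $\frac1{10}$, would then separate the two halting sets. ∎

## 6 PHMMs from Constraints on Random Colourings

With gap extension, a PHMM can express a general class of constraints on its hidden variable.

**Definition 4** *A* specification *consists of:*

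◇ *a countable set of* sites*, divided into finitely many* types*, and a finite set $Q$ of colours;*

◇ *for some pairs of sites of different types, a set of* forbidden *pairs of colours;*

◇ *for some pairs of sites of different types, a* table*, which is a distribution on $Q\times Q$.*

*A* solution *is a random colouring $\xi$ of the sites that almost surely avoids the forbidden pairs, and has the tables as its corresponding pair marginals. It is* discrete *if it is concentrated on countably many colourings.*

Call a specification *regular* if it has the following finite description. A site is a type together with three coordinates $n_1,n_2,n_3\in\mathbb N$. There are finitely many distinct tables, all rational. Which tuples are sites, and which constraints join two sites, is determined by the types and by finitely many comparisons $n\le n'+\text{constant}$, where $n,n'$ are coordinates or zero.

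**Lemma 5** *From a regular specification that has a solution, one can compute a PHMM over $\{0,1\}$ that is CSI if and only if there is a discrete solution. Its distribution is CP and everywhere positive, with nonsingular Gram matrices.*

**Proof** The difficulty is that we must write down every entry of a kernel without knowing most of the marginals of any solution. The first step below makes the one-site marginals known. The second conceals the unknown pair marginals inside a diagonally dominant term. The third recovers a solution from any factorisation, and the fourth produces the PHMM.

*Step 1.* Identify $Q$ with $\mathbb Z_q$, and let there be $m$ types. Add a blank colour, and a new site called the *mode*. The mode is either $0$ or a pair $(l,s)$, where $l$ is a type and $s\in\mathbb Z_q\setminus\{0\}$. It has $M=1+m(q-1)$ values. Keep the old forbidden pairs, and impose the following.

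◇ Mode $0$ forbids the blank at every old site. Mode $(l,s)$ forbids all non-blank colours at old sites of type other than $l$.

◇ The mode is uniform, and each old site takes each non-blank colour with probability $1/M$.

◇ Each table is divided by $M$. Its entries involving the blank are then filled in to agree with these one-site marginals.

Given an old solution $\xi$, draw an independent uniform mode. In mode $0$ use $\xi$. In mode $(l,s)$ use $\xi_v+s$ at the sites $v$ of type $l$, and blanks at the other old sites. Each site receives every shift in $\mathbb Z_q$ exactly once, so its marginal is as prescribed. Two old sites of different types are both non-blank only in mode $0$, so the other constraints hold too.

For the same reason, conditioning a new solution on mode $0$ gives an old one. Both operations preserve discreteness. From now on we use the new system, in which solutions must also have prescribed one-site marginals.

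*Step 2.* Call a pair $i=(v,x)$, consisting of a site and one of its colours, a *literal*. Let $\mu_i$ be its prescribed probability. For literals $i=(v,x)$ and $j=(v',x')$ define

$$W_{ij}=\begin{cases}\mu_i\,[x=x']&\text{if }v=v',\\ \text{the table entry}&\text{if }v,v'\text{ have a table},\\ [\,i,j\text{ is not forbidden}\,]&\text{otherwise.}\end{cases}$$

Since a solution exists, $W$ vanishes on every forbidden pair.

Let $\mathcal X$ consist of a point $r$, all the literals, and a point $s_v$ for each site $v$. Writing $\delta_y$ for the indicator of a point $y$, put

$$g_0=\delta_r-\sum_v\delta_{s_v},\qquad g_{(v,x)}=\delta_{(v,x)}+\delta_{s_v}.$$

A colouring $\xi$ gives the non-negative function

$$f_\xi=g_0+\sum_vg_{(v,\xi_v)}=\delta_r+\sum_v\delta_{(v,\xi_v)}.$$

Put $d_i=\varepsilon\,2^{-n_1-n_2-n_3}$, using the coordinates of the site of $i$. Choose the rational $\varepsilon>0$ so that $\sum_id_i\le1$. With sums over literals, define

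$$k_0=g_0\otimes g_0+\sum_i\mu_i\,(g_0\otimes g_i+g_i\otimes g_0)+\sum_{i,j}W_{ij}\,g_i\otimes g_j,$$

$$k=k_0+\sum_id_i^{-1}\,g_i\otimes g_i.\tag{3}$$

Each entry is a finite sum.

Let $\xi$ be any solution, and let $P_{ij}$ be the probability that literals $i$ and $j$ both hold. Expanding $\mathbb E(f_\xi\otimes f_\xi)$ gives the formula for $k_0$ with $P$ in place of $W$. Hence

$$k=\mathbb E(f_\xi\otimes f_\xi)+\sum_{i,j}B_{ij}\,g_i\otimes g_j,\tag{4}$$

where $B_{ii}=1/d_i$, and $B_{ij}=W_{ij}-P_{ij}\in[0,1]$ for $i\ne j$. The functions $g_i$ of the literals are non-negative, so the last sum is CSI by Lemma 2. Therefore $k$ is CP, and it is CSI if $\xi$ is discrete. Omitting the terms $i=j$ from (4) also shows that $k_0\ge0$.

*Step 3.* Suppose that $k=\sum_cf_c\otimes f_c$ with $f_c\ge0$. The linear form

$$L_v(f)=\sum_xf(v,x)-f(r)-f(s_v)$$

vanishes on $g_0$ and on every $g_i$. Applying it to both arguments of $k$ gives $\sum_cL_v(f_c)^2=0$. So for all $c$ and $v$,

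$$\sum_xf_c(v,x)=f_c(r)+f_c(s_v).\tag{5}$$

From (3) we read off

$$k(r,r)=1,\qquad k(r,i)=\mu_i,\qquad k(r,s_v)=0,\qquad k(i,j)=W_{ij}\quad(i\ne j).$$

If $f_c(r)>0$, then $f_c(s_v)=0$ for every $v$. Moreover $f_c$ is positive on at most one literal of each site. By (5), $f_c=f_c(r)f_{\xi^c}$ for some colouring $\xi^c$.

Choose $\xi^c$ with probability $f_c(r)^2$. The entries above show that these probabilities sum to 1, that the one-site marginals are correct, and that no forbidden pair occurs.

It remains to check the tables. If $v,v'$ have a table, then

$$k(s_v,s_{v'})=1-1-1+\sum_{x,x'}W_{(v,x),(v',x')}=0.$$

For a term with $f_c(r)=0$, equation (5) gives $f_c(v,x)f_c(v',x')\le f_c(s_v)f_c(s_{v'})=0$. The whole of each table entry therefore comes from the terms with $f_c(r)>0$. We have found a discrete solution.

*Step 4.* A point of $\mathcal X$ is described by a label from a finite set and three coordinates. Decode a binary word by reading the label from a prefix of fixed length, splitting the remainder into three interleaved tracks, and counting the leading ones on each track. Send words that describe no point to $r$. This map $\pi$ takes every value infinitely often.

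An automaton reading two words in lockstep can make all the comparisons in the specification. So $k_0(\pi a,\pi b)$ takes finitely many non-negative rational values, each on a recognisable relation. The remaining sum in (3) is a function of the same kind multiplied by $2^{n_1+n_2+n_3}$. This factor is computed by doubling at each leading one. Hence $k(\pi a,\pi b)$ is a lockstep function, and Lemmas 3 and 4 finish the proof. ∎

## 7 Recognising Conditionally Symmetrically Independent PHMMs

A set is $\Sigma^1_1$ if membership can be written as "there exists a function $\mathbb N\to\mathbb N$ such that", followed by a formula of first-order arithmetic. Its complement is then $\Pi^1_1$. A $\Sigma^1_1$-complete set is not $\Pi^1_1$, and in particular is not definable in arithmetic.

We use a theorem of Harel [Har85], which has also been applied to automatic graphs [KL10]. It states that the following problem is $\Sigma^1_1$-complete: given a finite set of Wang tiles and one tile $t_*$, is there a tiling of $\mathbb N^2$ in which $t_*$ occurs infinitely often in the first row? Call such a tiling *recurrent*.

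**Proposition 5** *Deciding whether a PHMM is CSI is $\Sigma^1_1$-complete. It remains so for PHMMs over $\{0,1\}$ that are promised to satisfy all of the following.*

1. *Every pair of sequences has positive probability.*
2. *Every Gram matrix on finitely many distinct sequences is nonsingular and completely positive.*
3. *Every realisation has at most one gap, which comes at the end.*

**Proof** Being CSI asserts the existence of a countable array of reals satisfying an arithmetical condition, so it is $\Sigma^1_1$.

For hardness, take a set of tiles. Add a tile with a new colour on all four edges. Some tiling now exists, and the recurrent tilings are unchanged. By Lemma 5, it suffices to construct a regular specification that always has a solution, and has a discrete solution exactly when there is a recurrent tiling.

*The specification.* We may impose a rule on a bounded tuple of sites. To do so, add a site of a new type whose colour names an allowed tuple, and forbid every disagreement with it. A colour that names no allowed tuple disagrees with everything. We may also require a bit to be fair, by giving it a table with a constant site of a new type. Neither device affects discreteness.

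There is a tile-valued site $\tau_{i,j}$ for each point of $\mathbb N^2$, and a single bit $G$. For $0\le l\le n\le j$ there are bits

$$D_{n,j},\qquad U_{n,j,l},\ U'_{n,j,l},\qquad Y_{n,j},\ Y'_{n,j}.$$

Each of these families is a separate type, and unused coordinates are zero. Let $E_{n,j,l}$ be the event $(U_{n,j,l},U'_{n,j,l})=(1,0)$. The constraints are:

(a) The sites $\tau$ form a tiling. Also $D_{n,n}=1$, and $D_{n,j+1}=D_{n,j}\,[\tau_{j,0}\ne t_*]$.

(b) The bit $G$ and all the bits $U,U'$ are fair.

(c) If $D_{n,j}=1$, then $U_{n,j,0}\ne U'_{n,j,0}$. If $l<n$ and $E_{n,j,l}$ occurs, then $U_{n,j,l+1}\ne U'_{n,j,l+1}$.

(d) If $G=0$, then $Y_{n,j}=Y'_{n,j}$. If $E_{n,j,n}$ occurs, then $G=1$ and $Y_{n,j}=Y'_{n,j}$.

(e) For $n\le i<j$, the pair $(Y_{n,i},Y'_{n,j})$ is uniform on $\{0,1\}^2$.

This specification is regular. By (a), $D_{n,j}=1$ exactly when $t_*$ is absent from positions $n,\dots,j-1$ of the first row.

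*From a discrete solution to a recurrent tiling.* Fix $n$, and let $\beta_n$ be the probability that $t_*$ is absent from all positions $\ge n$ of the first row. Two fair bits take the values $(1,0)$ and $(0,1)$ with equal probability. So (b) and (c) give, by induction on $l$,

$$\Pr(E_{n,j,l})\ge2^{-l-1}\Pr(D_{n,j}=1)\ge2^{-l-1}\beta_n.$$

By (d), the events $G=0$ and $E_{n,j,n}$ are disjoint, and

$$\Pr(Y_{n,j}=Y'_{n,j})\ge\tfrac12+2^{-n-1}\beta_n\qquad\text{for all }j\ge n.\tag{6}$$

The solution uses only countably many colourings. A diagonal argument therefore gives $j_1<j_2<\cdots$ such that $Y'_{n,j_t}$ is eventually constant in each of them. By bounded convergence,

$$\Pr(Y'_{n,j_t}\ne Y'_{n,j_{t+1}})\to0.$$

But $\Pr(Y_{n,j_t}=Y'_{n,j_{t+1}})=\frac12$ by (e). Hence $\Pr(Y_{n,j_t}=Y'_{n,j_t})\to\frac12$, and (6) forces $\beta_n=0$. This holds for every $n$, so the tiling is almost surely recurrent.

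*From a tiling to a solution.* Fix any tiling, which determines $D$. Take independent fair bits $G,\alpha,\rho_0,\rho_1,\dots$, and an independent integer $N\ge0$ with $\Pr(N\ge l)=2^{-l}$. Put $N'=G(N+1)$, which has the same distribution as $N$. Define

$$(U_{n,j,l},U'_{n,j,l})=\begin{cases}(1,0)&\text{if }D_{n,j}=1\text{ and }N'>l,\\(0,1)&\text{if }D_{n,j}=1\text{ and }N'=l,\\(\alpha,\alpha)&\text{otherwise,}\end{cases}$$

$$(Y_{n,j},Y'_{n,j})=\begin{cases}(\rho_j,\rho_j)&\text{if }D_{n,j}=1\text{ and }N\ge n,\\(\alpha,\alpha\oplus G)&\text{otherwise,}\end{cases}\tag{7}$$

where $\oplus$ is addition modulo 2.

Constraint (b) holds because $\Pr(N'>l)=\Pr(N'=l)$, and (c) is immediate. If $G=0$, both cases of (7) give equal bits. The event $E_{n,j,n}$ implies $D_{n,j}=1$, $G=1$ and $N\ge n$. This proves (d).

For (e), condition on $N$. If the first case of (7) applies at $i$, then $Y_{n,i}=\rho_i$, which is independent of the fair bit $Y'_{n,j}$. Otherwise the second case applies at both $i$ and $j$, because $D_{n,j}\le D_{n,i}$. The pair is then $(\alpha,\alpha\oplus G)$, which is uniform. So a solution always exists.

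Finally, suppose that the tiling is recurrent. For each value of $N$, only finitely many pairs $(n,j)$ have $n\le N$ and $D_{n,j}=1$. Given $N$, the colouring therefore depends on finitely many bits, and the solution is discrete. ∎

The gap between the two kinds of mixture is thus very large. If a PHMM is not CP, this can be discovered by testing its finite Gram matrices in turn [Tar51]. By contrast, no condition on the parameters that can be expressed in arithmetic is equivalent to being CSI.

As in [DCC+16], hardness of recognition can be turned into a lower bound on representations. The *hyperarithmetical* functions are those whose graphs are both $\Sigma^1_1$ and $\Pi^1_1$. They include all computable functions and the busy beaver function. We use Kleene's theorem that, for an arithmetical relation $\mathcal R$, the condition "$\mathcal R(x,g)$ holds for some hyperarithmetical $g$" is $\Pi^1_1$ in $x$ [Sac90, Chapter III].

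**Proposition 6** *There is a CSI PHMM satisfying conditions 1–3 of Proposition 5 such that, in every representation (1):*

1. *there is no hyperarithmetical function $g$ for which, for all $n$, the $g(n)$ most probable values of $C$ have total probability at least $1-2^{-n}$;*
2. *the entropy of $C$ is infinite.*

**Proof** Let $\mathcal R(p,g)$ say that $g$ is strictly increasing and that there are numbers $f_c(a)\in[0,1]$ with

$$\Big|\,p(a,b)-\sum_{c\le g(n)}f_c(a)f_c(b)\Big|\le2^{-n}\qquad\text{for all }a,b,n.\tag{8}$$

By compactness, (8) is solvable if and only if each finite subsystem is solvable. Each finite subsystem can be decided from $g$ and the PHMM [Tar51]. Hence $\mathcal R$ is arithmetical.

If $\mathcal R(p,g)$ holds, then $p$ is CSI. Conversely, suppose a representation has a hyperarithmetical bound $g$ as in part 1. We may enlarge $g$ to be strictly increasing. Ordering the values $c=1,2,\dots$ by decreasing probability, and taking $f_c(a)=\sqrt{w_c}\,p(a\mid c)$, gives (8).

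If every CSI model produced by the reduction had such a representation, a recurrent tiling would exist exactly when $\mathcal R(p,g)$ held for some hyperarithmetical $g$. Harel's problem would then be $\Pi^1_1$, which is impossible. Some model therefore satisfies part 1.

For part 2, the ordered weights satisfy $w_c\le1/c$. If the entropy were at most $K$ bits, for an integer $K\ge1$, then $\sum_{c>m}w_c\le K/\log_2m$ for $m\ge2$. The computable function $g(n)=2^{K2^n}$ would contradict part 1. ∎

The emitted pair $(a,b)$ itself has finite entropy, since its length has an exponential tail. If the two conditional distributions were allowed to differ, the pair could serve as its own hidden variable. The infinite cost comes entirely from requiring them to be the same.

## 8 Conclusion

A finite state diagram does not ensure that the common cause of two sequences is simple. It may have to be continuous, or uncomputable, or discrete with infinite entropy. Whether a discrete cause exists is a $\Sigma^1_1$-complete question, so sufficient conditions such as independent insertion cannot be completed to an arithmetical characterisation.

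These results concern non-negative features, and do not address finite-state factorisations with signed weights. The models of sections 5 and 7 have many states, and the model of Proposition 6 is not given explicitly. We do not know whether being CSI is decidable for three-state models, or for models over a one-letter alphabet.
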